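# How Many Numbers Does a Belief Network Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The parameters of a belief network are often confined to a short list of numbers, such as the marks on an elicitation scale or the values of a low-precision format. We determine how long this list must be. Suppose that $m$ queries, involving events of probability at least $p$, must keep their log-odds to within $\epsilon$ in any network of $n$ binary variables. With $L=\ln(1/p)$ and $M=\min(n,1+\ln m)$, the shortest list has
$$\Theta\!\left(\frac{\sqrt{LM}+L\ln(1+\min(L,M))}{\epsilon}\right)$$
entries. An explicit scale attains this bound, with a rounding method that performs no inference. Log-odds, the right measure of change for one parameter, turn out to be the wrong spacing for a scale, and can need almost quadratically more entries. We also show that one query can always be preserved on a log-odds grid however unlikely the evidence, while two queries cannot.

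## 1. Introduction

A belief network specifies a probability distribution through a directed acyclic graph and a conditional probability table (CPT) for each variable. The CPT entries are real numbers in principle, but in practice they come from a limited supply. Experts choose them from scales with a few marks (Renooij & Witteman, 1999), and embedded systems store them in a few bits (Tschiatschek & Pernkopf, 2015). Some inference algorithms merge nearby values on purpose (Poole, 1998; Gogate & Domingos, 2011).

Chan and Darwiche (2002) showed that changing one parameter moves the log-odds of a query by no more than it moves the log-odds of the parameter. Their bound is tight at every parameter value, which suggests spacing a scale evenly in log-odds. Placing a network on a scale, however, changes all of its parameters at once.

Consider for example a device with many independent faults, and suppose that we care only about events of probability at least $10^{-6}$. Such an event can require six faults of prior $.1$, but only two faults of prior $.001$. Replacing $.1$ by $.11$ can therefore multiply its probability by $1.77$, while replacing $.001$ by $.0011$ multiplies the probability of two faults by only $1.21$. The moderate value needs the finer spacing. We may also round some priors up and others down so that their errors cancel, but the same choices must then serve every query.

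This raises a question that, to our knowledge, has not been asked: what is the smallest set of numbers with which every belief network can be quantified, while preserving its queries? We obtain three main results:

1. an explicit scale whose size does not grow with the network once the number of queries is fixed;
2. a matching lower bound, simultaneously in the number of variables, the number of queries, their probability and the accuracy;
3. a proof that the dependence on probability can be removed for one query, but not for two.

Section 2 presents the scale, and Section 3 shows that it is optimal. Section 4 compares it with earlier bounds and treats arbitrarily unlikely evidence. Section 5 concludes. The proofs are collected in Appendix A.

## 2. The Rounding of Network Parameters

We begin with notation. Variables are binary, except in Section 2.2. The parameter $\theta_{x|\mathbf u}$ is the probability that $X$ is true given the instantiation $\mathbf u$ of its parents. A *version* of a network has the same structure and possibly different parameters, and $Pr'$ denotes its distribution. A *scale* is a set $V\subseteq[0,1]$, and a version is *on* $V$ if all its parameters belong to $V$.

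An event is any set of instantiations of the network variables. A query $Pr(y\mid\mathbf e)$ is given by two events, and its *support* is the smaller of $Pr(y,\mathbf e)$ and $Pr(\overline y,\mathbf e)$. Writing $lo(t)=\ln(t/(1-t))$, the *error* of a version on the query is
$$|lo(Pr'(y\mid\mathbf e))-lo(Pr(y\mid\mathbf e))|.$$
The error is infinite if $Pr'(y,\mathbf e)$ or $Pr'(\overline y,\mathbf e)$ is zero. The version *preserves* the query if the error is at most $\epsilon$.

A scale is *adequate* for $(n,m,p,\epsilon)$ if, for every network with at most $n$ variables and every list of at most $m$ queries of support at least $p$, some version on the scale preserves all of them. Throughout, $0<p\le .01$ and $0<\epsilon\le .1$, and
$$L=\ln(1/p),\qquad \Phi(L,M)=\sqrt{LM}+L\ln(1+\min(L,M)).$$
All constants hidden by $O$, $\Omega$ and $\Theta$ are absolute.

### 2.1 Binary Variables

Given a real number $M\ge1$, let $\Delta(v)$ be the largest of
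$$\Delta_1(v)=\frac vL\ln\left(1+\sqrt{\frac{L}{Mv}}\right),\qquad \Delta_2(v)=v\sqrt{\frac{\ln(1/v)}{LM}},\qquad \Delta_3(v)=\sqrt{\frac{pv}{M}}.$$
Put $\eta=\epsilon/1000$, and generate the points
$$v_0=0,\qquad v_1=\eta^2p/M,\qquad v_{j+1}=\min\{1/2,\ v_j+\eta\Delta(v_j)\}$$
until $1/2$ is reached. The scale $V(p,M,\epsilon)$ consists of these points and their complements $1-v_j$.

We use two ways of moving a network onto this scale. *Nearest rounding* replaces each parameter by a closest point. *Random rounding* draws one independent uniform number $U_X\in[0,1]$ for each variable $X$. A parameter $\theta$ of $X$ that lies between consecutive points $v$ and $v+\gamma$ becomes $v+\gamma$ if $U_X<(\theta-v)/\gamma$, and $v$ otherwise. This is the unbiased rounding of Raghavan and Thompson (1987), with one draw shared by a whole CPT. It retains zeros and ones, as well as all equalities and weak inequalities among the parameters of a CPT.

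We say that a version *keeps* an event $\alpha$ if
$$|Pr'(\alpha)-Pr(\alpha)|\le\frac\epsilon5\,(Pr(\alpha)+p).$$

**Theorem 2.1** *Let any network be rounded to $V(p,M,\epsilon)$.*

1. *Random rounding keeps each given event with probability at least $1-2e^{-3M}$.*
2. *If the network has at most $M$ variables, nearest rounding keeps all events.*

The first part places no condition on the size, the structure or the parameters of the network. Its cost is the following number of points.

**Theorem 2.2** *The scale $V(p,M,\epsilon)$ has $O(\Phi(L,M)/\epsilon)$ points.*

Keeping the events $y,\mathbf e$ and $\overline y,\mathbf e$ controls the corresponding query.

**Corollary 2.1** *If $M=\min(n,1+\ln m)$, then $V(p,M,\epsilon)$ is adequate for $(n,m,p,\epsilon)$. When $M=1+\ln m$, random rounding succeeds with probability at least $4/5$. The same holds for queries that satisfy only $Pr(\mathbf e)\ge p$, if error is measured by $|Pr'(y\mid\mathbf e)-Pr(y\mid\mathbf e)|$.*

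**Example 2.1** *Suppose we want all queries that mention at most ten variables, each fixed to a value, for constant $p$ and $\epsilon$. Then $M=O(\ln n)$, so $O(\sqrt{\ln n})$ numbers suffice. Suppose instead that we want every query of support at least $e^{-n}$. Then $L=M=n$, and $O(n\ln n/\epsilon)$ numbers suffice. In this case the relative gap near $v=e^{-t}$ is of order $\epsilon t/n$ for $1\le t\le n$. The scale is thus evenly spaced in the logarithm of the log-odds.*

### 2.2 Multi-Valued Variables

A variable with values $x_1,\dots,x_d$ can be encoded by $d-1$ binary variables, the $i$th of which is true exactly when $X=x_i$. Its parameter is $Pr(x_i\mid\mathbf u,X\notin\{x_1,\dots,x_{i-1}\})$ when the earlier ones are false, and zero otherwise. Rounding retains these zeros, so the result decodes to a network with the original structure. The first part of Theorem 2.1 then applies with the same scale, whatever the number of values. The numbers placed on the scale are now these successive conditional probabilities.

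## 3. The Size of Adequate Scales

To show that no smaller scale works, we ask how closely an adequate scale must approach a given value $\theta$. The answer involves the quantity
$$S_k(\theta)=\min\left\{k,\ \frac{L}{\ln\left(1+\sqrt{L/(k\theta)}\right)}\right\},$$
which describes how strongly a query of support $p$ can respond to a common change in $k$ parameters of value $\theta$.

**Theorem 3.1** *Let $k\ge1$ be an integer and $p\le\theta\le1/2$. There is a network with $2k-1$ variables and no edges, and a list of at most $4^{k-1}$ queries of support at least $p$, such that every version preserving these queries has a parameter $\theta'$ with*
$$|lo(\theta')-lo(\theta)|\le\frac{\epsilon}{\max\{1,\ S_k(\theta)/200\}}.$$

The version is arbitrary here, and need not come from rounding each parameter to a neighbor. The queries are probabilities of general events.[^1] Applying the theorem to many values of $\theta$ gives our main result.

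[^1]: Each event can be named by a deterministic leaf variable. The lower bounds then hold for queries on single variables in the enlarged network, provided that versions leave deterministic CPTs unchanged.

**Theorem 3.2** *Let $M=\min(n,1+\ln m)$. The smallest scale adequate for $(n,m,p,\epsilon)$ has $\Theta(\Phi(L,M)/\epsilon)$ points.*

The two terms of $\Phi$ have different sources. The term $\sqrt{LM}$ comes from moderate parameters, through events saying that somewhat more variables than usual are true. The logarithmic term comes from the conjunctions of Section 1. An event of probability $p$ can require $L/t$ faults of prior $e^{-t}$, and summing $L/t$ over the orders of magnitude $t$ gives a harmonic series.

One might hope to save numbers by choosing them after seeing the network and its queries. For large networks with many queries, this does not help.

**Corollary 3.1** *Let $M$ be as above and $\Phi=\Phi(L,M)$. If $m\ge(\Phi/\epsilon)^2$ and $n\ge M\Phi/\epsilon$, there is a single network with at most $n$ variables, and at most $m$ queries of support at least $p$, for which every preserving version has $\Omega(\Phi/\epsilon)$ distinct parameter values.*

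The lower bound also dictates where the points must lie.

**Corollary 3.2** *If $M\ge L$, every adequate scale has a point within $O(\epsilon\Delta(\theta))$ of each $\theta\in[p,1/2]$.*

In this range, therefore, $\epsilon\Delta(\theta)$ is the size of the distinctions that matter, up to a constant factor.

## 4. Scales that (Don't) Suffice

We now look at what is lost by using conventional scales, and at whether the support $p$ must appear in the answer.

### 4.1 Evenly Spaced Scales

The familiar analysis of rounding adds up errors. Rounding to a log-odds grid of spacing $h$ perturbs each CPT by $O(h)$ in the distance of Chan and Darwiche (2005), and hence each query by $O(nh)$. The floating-point bounds of Shah et al. (2019) grow similarly with the circuit being evaluated. Composition theorems from differential privacy do better (Dwork, Rothblum, & Vadhan, 2010; Cesar & Rogers, 2021). They show that the log-probability of an instantiation moves by $O(h\sqrt{nL}+nh^2)$, outside a set of probability $p$. This anticipates the term $\sqrt{LM}$ in the case $M=n$. No analysis, however, can make a log-odds grid optimal in general.

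**Corollary 4.1** *An adequate scale whose points in $(0,1)$ are evenly spaced in log-odds has $\Omega(L\min(M,\sqrt{LM})/\epsilon)$ points. An adequate scale $\{0,1/N,\dots,1\}$ has $\Omega(1/p)$ points.*

When $L=M=n$, a uniform grid thus needs $\Omega(e^n)$ points and a log-odds grid needs $\Omega(n^2/\epsilon)$, against the optimal $\Theta(n\ln n/\epsilon)$.

The closest earlier bounds that do not depend on $n$ come from game theory. Babichenko, Barman, and Peretz (2017) proved a concentration inequality for product distributions, that is, for networks without edges. It implies that a uniform grid with $O(\ln(m/\epsilon)/\epsilon^2)$ points preserves $m$ unconditional probabilities to absolute error $\epsilon$. Theorem 2.1 with $p=.01$ achieves this for all structures with $O(\sqrt{1+\ln m}/\epsilon)$ points. Arieli and Babichenko (2017) showed that rounding an equilibrium to neighboring points of a uniform grid can require $\Omega(\sqrt{\ln m})$ points for $m$ players. The proof of Theorem 3.1 borrows their device of posing one query for each subset of variables. Neither work treats rare events or optimizes the positions of the points. Adler, Tang, and Polyanskiy (2022) do optimize the positions, for a different problem: storing a single distribution with small Kullback–Leibler loss.

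### 4.2 Arbitrarily Unlikely Evidence

An attractive feature of the bound of Chan and Darwiche (2002) is that it does not involve the probability of the evidence. A finite scale cannot have this feature, since it cannot approximate very small parameters. An infinite log-odds grid has no such limitation, so we may ask whether it supports a guarantee free of $p$.

**Theorem 4.1** *Let $h>0$.*

1. *For any network and any one query of positive support, some version on the scale $\{0,1\}\cup\{t: lo(t)\in h\mathbb Z\}$ has error at most $h/2$.*
2. *Let $\theta\in(0,1)$, and suppose that a scale contains no $t$ with $|lo(t)-lo(\theta)|<h$. For every $k\ge1$, there is a network with $2k$ variables and two queries of positive support such that every version on the scale has error at least $\frac23k\ln\cosh(h/4)$ on one of them.*

For one query, then, rounding the entire network costs no more than rounding one parameter. For two queries, every scale that is not dense in $[0,1]$ has unbounded error.

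## 5. Conclusion

We determined, up to an absolute constant, how many numbers are needed to quantify belief networks while preserving their queries. The size of the network matters only when it is smaller than the logarithm of the number of queries. Beyond that point, the answer depends on how many queries are asked, how unlikely their events are, and how accurate they must be. The optimal scale is finer in log-odds near one half than near the extremes, a feature that the analysis of one parameter cannot reveal. We made no attempt to optimize the constants, and they would have to be reduced before the scale could be used for elicitation.

## Appendix A. Proofs

For the upper bounds, put
$$\delta=32\eta=.032\,\epsilon,\qquad \sigma=\delta/L,\qquad r=M/\delta .$$
For a positive random variable $Z$ and $\rho\neq0$, write $\|Z\|_\rho=(\mathbb EZ^\rho)^{1/\rho}$, where $\mathbb E$ averages over the rounding.

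We first prove an inequality for one parameter and then extend it by Minkowski's inequality. This is the classical pattern for hypercontractive inequalities and their reverse forms (Bonami, 1970; Borell, 1982). The scale is designed to make the first step hold.

**Lemma A.1** *Let $\theta'$ be the random rounding of $\theta$ to $V(p,M,\epsilon)$, and let $a,b\in[p,1]$. Put $Z=\theta'a+(1-\theta')b$ and $\mu(s)=(\theta a^s+(1-\theta)b^s)^{1/s}$. Then*
$$\|Z\|_r\le\mu(1+\sigma),\qquad \|Z\|_{-r}\ge\mu(1-\sigma).$$

**Proof** If $\theta$ is on the scale or $a=b$, then $Z=\mu(1)$, and the claim holds because $\mu$ is nondecreasing. Otherwise, we may assume $0<\theta<1/2$ by symmetry. Multiply $a$ and $b$ by a common factor so that $\mu(1)=1$, and put $u=|a-b|$. Now $\min(a,b)\le1$, $|\ln(a/b)|\le L$, $a\le1/\theta$ and $b\le2$. Hence
$$u\le\min(1/\theta,\,1/p).\tag{1}$$

*The right-hand sides.* Let $\Lambda(s)=\ln(\theta a^s+(1-\theta)b^s)$ and
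$$\kappa=\Lambda'(1)=\theta a\ln a+(1-\theta)b\ln b\le L.$$
We have $\Lambda''(s)=q_s(1-q_s)\ln^2(a/b)$, where $q_s=\theta a^se^{-\Lambda(s)}$. Therefore $|(\ln\Lambda'')'|=|(1-2q_s)\ln(a/b)|\le L$. Since $\Lambda(0)=0$, we have $\ln\mu(s)=\int_0^1\Lambda'(st)\,dt$, and so
$$(\ln\mu)'(s)=\int_0^1t\,\Lambda''(st)\,dt.$$
At $s=1$ this equals $\Lambda'(1)-\Lambda(1)=\kappa$. For $|s-1|\le\sigma$ it is thus at least $e^{-\sigma L}\kappa\ge\kappa/2$, which gives
$$\ln\mu(1+\sigma)\ge\sigma\kappa/2,\qquad \ln\mu(1-\sigma)\le-\sigma\kappa/2 .$$

Next, let $\varphi(x)=x\ln x-x+1\ge0$, so that $\kappa=\theta\varphi(a)+(1-\theta)\varphi(b)$. For $x>-1$,
$$\varphi(1+x)\ge\int_0^{|x|}\ln(1+t)\,dt\ge\tfrac12|x|\ln(1+|x|).$$
As $|a-1|=(1-\theta)u\ge u/2$, we get $\kappa\ge\theta u\ln(1+u)/8$. It therefore suffices to prove
$$\big|\ln\|Z\|_{\pm r}\big|\le B:=\frac{\delta\,\theta u\ln(1+u)}{16L}.\tag{2}$$
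Note that $B\le\sigma\kappa/2\le\delta/2$.

*The left-hand sides.* Let $\gamma$ be the length of the gap containing $\theta$. Then $Z=1+\xi$, where $\xi=(\theta'-\theta)(a-b)$ has mean zero and $|\xi|\le w:=\gamma u$.

Suppose that $w\le1/(4r)$. For $\rho=\pm r$ and $|x|\le w$, the second derivative of $(1+x)^\rho$ is at most $r(r+1)(1-\frac1{4r})^{-2r}\le4r^2$. By Taylor's theorem and Jensen's inequality, $1\le\mathbb EZ^\rho\le1+2r^2\mathbb E\xi^2$. Hence
$$\big|\ln\|Z\|_{\pm r}\big|\le2r\,\mathbb E\xi^2\qquad\text{if } w\le1/(4r).\tag{3}$$

It follows that (2) holds whenever
$$\min(2w,\ 8rw^2)\le B.\tag{4}$$
Indeed, if $w\le1/(4r)$, the minimum is $8rw^2$ and (3) applies. Otherwise the minimum is $2w$. Then $w\le B/2\le1/2$, and so $|\ln Z|\le2w\le B$.

*The first gap.* Here $\gamma=\eta^2p/M$, so $w\le\eta^2/M\le1/(4r)$ and $\mathbb E\xi^2\le\theta\gamma u^2$. The function $\ln(1+u)/u$ is decreasing, so (1) gives
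$$\ln(1+u)/u\ge pL.\tag{5}$$
The bound in (3) is then at most $(2\eta^2/\delta)\,\theta u\ln(1+u)/L\le B$.

*The other gaps.* Let $v\le\theta$ be the left endpoint, so that $\gamma\le\eta\Delta(v)$. Substituting $\delta=32\eta$ shows that
$$\Delta(v)\le\frac{v\ln(1+u)}{L}\ \text{ implies }\ 2w\le B,\tag{6}$$
$$\Delta(v)^2\le\frac{v\ln(1+u)}{LMu}\ \text{ implies }\ 8rw^2\le B.\tag{7}$$
If $\Delta(v)=\Delta_3(v)$, the condition in (7) follows from (5). If $\Delta(v)=\Delta_2(v)$, it follows from $u\le1/v$, which gives $\ln(1+u)/u\ge v\ln(1/v)$. If $\Delta(v)=\Delta_1(v)$, put $z=\sqrt{L/(Mv)}$. For $u\ge z$, the condition in (6) holds. For $u<z$,
$$\frac{v\ln(1+u)}{LMu}\ge\frac{v\ln(1+z)}{LMz}=\frac{v^2}{L^2}\,z\ln(1+z)\ge\Delta_1(v)^2,$$
so the condition in (7) holds. This proves (4) in every case. $\square$

**Proof of Theorem 2.1** Let $g$ equal $1$ on $\alpha$ and $p$ elsewhere. Order the variables so that parents precede children. Given an instantiation $\mathbf h$ of the first $i$ variables, generate the remaining variables from their CPTs. Let $G'(\mathbf h)$ be the mean of $g$ when the rounded CPTs are used. Let $G_s(\mathbf h)\in[p,1]$ be the $s$th root of the mean of $g^s$ when the original CPTs are used. We claim that
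$$\|G'(\mathbf h)\|_r\le G_{1+\sigma}(\mathbf h),\qquad \|G'(\mathbf h)\|_{-r}\ge G_{1-\sigma}(\mathbf h).\tag{8}$$

For complete instantiations, all these quantities equal $g$. Otherwise, let $X$ be the next variable and $\theta$ its parameter under $\mathbf h$. Then
$$G'(\mathbf h)=\theta'G'(\mathbf h,x)+(1-\theta')G'(\mathbf h,\overline x).$$
The pair $G'(\mathbf h,x),G'(\mathbf h,\overline x)$ depends only on later CPTs, so it is independent of $\theta'$. Conditioning on $\theta'$ and using Minkowski's inequality, backward induction and Lemma A.1, we get
$$\|G'(\mathbf h)\|_r\le\big\|\theta'G_{1+\sigma}(\mathbf h,x)+(1-\theta')G_{1+\sigma}(\mathbf h,\overline x)\big\|_r\le G_{1+\sigma}(\mathbf h).$$
The second claim follows in the same way, since Minkowski's inequality reverses for negative exponents.

Now take $\mathbf h$ empty, and write
$$G=p+(1-p)Pr(\alpha),\qquad G'=p+(1-p)Pr'(\alpha).$$
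Because $g^{1+\sigma}\le g\le g^{1-\sigma}$ and $G\ge p$,
$$G_{1+\sigma}\le G^{1/(1+\sigma)}\le e^{\delta}G,\qquad G_{1-\sigma}\ge G^{1/(1-\sigma)}\ge e^{-2\delta}G.\tag{9}$$
By (8), (9) and Markov's inequality, each of $G'>e^{4\delta}G$ and $G'<e^{-5\delta}G$ has probability at most $e^{-3\delta r}=e^{-3M}$. When neither occurs,
$$|Pr'(\alpha)-Pr(\alpha)|\le\frac{e^{5\delta}-1}{1-p}\,G\le\frac\epsilon5(Pr(\alpha)+p).$$
This proves the first part.

For the second part, a nearest point $\theta^*$ is chosen by random rounding with probability at least $1/2$. In the notation of Lemma A.1, this implies
$$2^{-1/r}\|Z\|_{-r}\le\theta^*a+(1-\theta^*)b\le2^{1/r}\|Z\|_r .$$
The same induction, now deterministic, gives $2^{-n/r}G_{1-\sigma}\le G'\le2^{n/r}G_{1+\sigma}$ for a network of $n$ variables. If $n\le M$, then $2^{n/r}\le e^\delta$. By (9), $|\ln(G'/G)|\le3\delta$ for every event, and we conclude as before. $\square$

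**Proof of Theorem 2.2** Each ratio $\Delta_i(v)/v$ is nonincreasing. At $v=v_1$, the three values of $\eta\Delta_i(v)/v$ are at most $\eta+\eta\ln(2/\eta)$, $\sqrt{2\eta^2+2\eta}$ and $1$, respectively, and so at most $1$. Hence $v_{j+1}\le2v_j$ for $j\ge1$, and $\Delta\le2\Delta(v_j)$ on $[v_j,v_{j+1}]$. Every gap in $[0,1/2]$, except the first and the last, thus contributes at least $\eta/2$ to
$$I=\int_0^{1/2}\frac{dv}{\Delta(v)}.$$
The scale therefore has at most $4I/\eta+5$ points, and it remains to show that $I=O(\Phi(L,M))$.

By $\Delta\ge\Delta_3$, the range $v\le p/M$ contributes at most $2$. For the rest we distinguish two cases.

If $M\le L$, put $v=e^{-t}$, so that $t\le L+\ln M\le2L$. Using $\Delta_2$ for $t\le L/M$, and $\Delta_1(v)\ge vt/(2L)$ for larger $t$, the contribution is at most
$$\int_0^{L/M}\sqrt{\frac{LM}t}\,dt+\int_{L/M}^{2L}\frac{2L}t\,dt=2L+2L\ln(2M).$$

If $M>L$, then $\Delta_1(v)\ge\frac12\sqrt{v/(LM)}$ for $v\ge L/M$, and this range contributes at most $4\sqrt{LM}$. For smaller $v$, put $v=(L/M)e^{-t}$, so that $0\le t\le L+\ln L\le2L$. Since $\ln(1+e^{t/2})\ge(1+t)/4$, the contribution is at most
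$$\int_0^{2L}\frac{4L}{1+t}\,dt=4L\ln(1+2L).\qquad\square$$

**Proof of Corollary 2.1** If $M=n$, nearest rounding keeps all events. If $M=1+\ln m$, random rounding keeps the $2m$ events $y,\mathbf e$ and $\overline y,\mathbf e$, except with probability at most $4me^{-3M}<1/5$.

Let $a,b$ be the probabilities of such a pair, and $a',b'$ their new values. If $a,b\ge p$, each changes by a relative amount of at most $.4\epsilon$. The error is then at most $\ln\frac{1+.4\epsilon}{1-.4\epsilon}\le\epsilon$. If only $a+b\ge p$, then
$$\left|\frac{a'}{a'+b'}-\frac a{a+b}\right|=\frac{|b(a'-a)-a(b'-b)|}{(a+b)(a'+b')}\le\frac{(\epsilon/5)(2ab+p(a+b))}{(a+b)^2(1-.6\epsilon)}\le\epsilon.\qquad\square$$

For the lower bounds we use two published facts. An event is *increasing* if it remains true when a false variable is made true.

- If $f(t)$ is the probability of an increasing event when the variables are independently true with probability $t$, then $t(1-t)f'(t)\ge f(t)(1-f(t))$ (Moore & Shannon, 1956).
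- A binomial variable with an integer mean is at least its mean with probability at least $1/2$ (Kaas & Buhrman, 1980).

**Proof of Theorem 3.1** *The event.* Take $k$ independent variables with parameter $\theta$, and let $N$ count the true ones. List their instantiations in order of decreasing $N$, breaking ties arbitrarily. Let $\alpha$ be the shortest initial segment of probability at least $p$, and let $j$ be the value of $N$ at its last member. Then $\alpha$ is increasing, and $j\ge1$ because $\theta\ge p$.

If $j=k$, then $Pr(\alpha)=\theta^k\le1/2$. If $j<k$, the last member has some probability $\pi\le\theta$. The segment before it contains an instantiation of probability $\pi\theta/(1-\theta)$, which must be less than $p$. So $\pi^2<p$, and
$$Pr(\alpha)\le p+\sqrt p\le1.1\sqrt p.$$
In both cases the query $Pr(\alpha)$ has support at least $p$.

*Its sensitivity.* Let $f(t)$ be the probability of $\alpha$ when all $k$ parameters equal $t$. Differentiation gives
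$$A(t):=\frac{d\,lo(f(t))}{d\,lo(t)}=\mathbb E_t[N\mid\alpha]-\mathbb E_t[N\mid\overline\alpha].$$
The Moore–Shannon inequality says that $A(t)\ge1$. The mean $kt$ lies between the two conditional means, so also $A(t)\ge j-kt$.

Let $W$ be the interval of those $t$ with $|lo(f(t))-lo(f(\theta))|\le\epsilon$. Since $A\ge1$, each $t\in W$ has $|lo(t)-lo(\theta)|\le\epsilon$. In particular, $t\ge.9\theta$ and $t/(1-t)\le1.11$. We claim that
$$A(t)\ge S_k(\theta)/200\qquad\text{for } t\in W.\tag{10}$$

If $j=k$, this follows from $A(t)\ge k(1-t)\ge k/3$. So let $j<k$, and put $q=(j+1)/k$ and $s=j+1-kt$. The event $N\ge j+1$ has probability at least $1/2$ under parameter $q$. Under parameter $t$, it has probability at most $f(t)\le e^\epsilon f(\theta)\le1.22\sqrt p<1/2$. Hence $q>t$ and $s>0$.

Let $D(q\|t)$ be the Kullback–Leibler divergence between Bernoulli distributions. The data processing inequality for this event, together with $D(a\|b)\ge a\ln(1/b)-\ln2$ and $L>4.6$, gives
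$$kD(q\|t)\ge\frac12\ln\frac1{1.22\sqrt p}-\ln2\ge\frac L{16}.$$
For an upper bound, put $x=s/(kt)$. We have
$$kq\ln\frac qt\le s+s\ln(1+x),\qquad k(1-q)\ln\frac{1-q}{1-t}\le-s+s\,\frac{q-t}{1-t}.$$
Moreover, $(q-t)/(1-t)\le\min(1,1.11x)\le2\ln(1+x)$. Thus $kD(q\|t)\le3s\ln(1+x)$, and
$$s\ln(1+x)\ge L/48.\tag{11}$$

Put $z=\sqrt{L/(k\theta)}$ and $T=L/\ln(1+z)$, and suppose that $s<T/96$. Then
$$x\le\frac T{k\theta}=\frac{z^2}{\ln(1+z)}\le z(1+z).$$
This gives $\ln(1+x)\le2\ln(1+z)$, and hence $s\ln(1+x)<L/48$, contradicting (11). Therefore $A(t)\ge\max(1,s-1)\ge s/2\ge T/192$, which proves (10). Integrating the bounds on $A$ shows that every $t\in W$ satisfies the inequality in the theorem.

*The network.* Take $2k-1$ independent variables with parameter $\theta$, and query a copy of $\alpha$ on every subset of $k$ variables. There are $\binom{2k-1}k\le4^{k-1}$ queries. In any version, either $k$ parameters are at least $\theta$, or $k$ parameters are at most $\theta$.

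In the first case, let $t$ be the smallest of these $k$ parameters. Since $\alpha$ is increasing, its copy on those variables has new probability at least $f(t)\ge f(\theta)$. If that query is preserved, then $t\in W$. The second case is symmetric, with $t$ the largest of the $k$ parameters. $\square$

**Proof of Theorem 3.2** The upper bound is given by Corollary 2.1 and Theorem 2.2. For the lower bound, take $k=\lceil M/6\rceil$. Then $2k-1\le M\le n$ and $4^{k-1}\le\sqrt m$, so Theorem 3.1 applies to every adequate scale.

For each integer $i$ with $2\le i\le L$, put
$$R_i=\max\{1,\ S_k(e^{-i})/200\}.$$
If $-lo(\theta)\in(i-2,i-1)$, then $p\le e^{-i}\le\theta\le1/2$. Since $S_k$ is nondecreasing, the scale has a point within $\epsilon/R_i$ of $\theta$ in log-odds. The interval $(i-2,i-1)$ contains $\lfloor R_i/(3\epsilon)\rfloor\ge R_i/(6\epsilon)$ disjoint closed intervals of radius $\epsilon/R_i$. Each must contain a point of the scale, measured by $-lo$. So the scale has at least $\sum_iR_i/(6\epsilon)$ points.

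We bound this sum in three ways.

1. Since $R_i\ge1$, it is at least $L-2\ge L/2$.
2. For $i\ge L/k$, we have $\sqrt{Le^i/k}\le e^i$, and so $S_k(e^{-i})\ge L/(2i)$. The first index with $i\ge\max(2,L/k)$ is at most $2\max(1,L/k)$. The sum is therefore at least $\frac L{400}\ln(\min(L,k)/2)$.
3. From $\ln(1+z)\le z$ we get
$$S_k(e^{-2})\ge\min(k,\ \sqrt{Lk}/e).\tag{12}$$
So $R_2=\Omega(\sqrt{Lk})$ when $k\ge L$. When $k<L$, the first bound is already $\Omega(\sqrt{Lk})$.

Together these give $\sum_iR_i=\Omega(\Phi(L,k))=\Omega(\Phi(L,M))$. $\square$

**Proof of Corollary 3.1** Retain $\Omega(\Phi/\epsilon)$, but at most $\Phi/\epsilon$, of the disjoint intervals in the preceding proof. For each, take the network and queries of Theorem 3.1 at the value $\theta$ corresponding to its center. The disjoint union of these networks has at most $M\Phi/\epsilon\le n$ variables and $\sqrt m\,\Phi/\epsilon\le m$ queries. A version that preserves the queries has a parameter in each interval. $\square$

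**Proof of Corollary 3.2** Take $k=\lceil M/6\rceil$ and $z=\sqrt{L/(M\theta)}$. We have $\ln(1+\sqrt6z)\le\sqrt6\ln(1+z)$. As $M\ge L$, we also have $L/\ln(1+z)\le2\sqrt{LM}\le12k$. Hence
$$S_k(\theta)=\Omega(L/\ln(1+z))=\Omega(\theta/\Delta_1(\theta)).$$
A log-odds distance $\rho\le.1$ from $\theta$ implies an absolute distance of at most $2\rho\theta$. Theorem 3.1 now gives the claim. $\square$

**Proof of Corollary 4.1** By Theorem 3.1, an adequate scale has points within $.1$ of both $p$ and $1/2$ in log-odds. A uniform grid therefore has spacing at most $1.11p$, and a log-odds grid spans a length of at least $L-1$.

Now take $k=\lceil M/6\rceil$ and $\rho=\epsilon/\max\{1,S_k(e^{-2})/200\}\le.1$. Every log-odds value in $[-1,0]$ lies within $\rho$ of the grid, so a log-odds grid has spacing at most $2\rho$. By (12), this is $O(\epsilon/\min(M,\sqrt{LM}))$. $\square$

**Proof of Theorem 4.1** For the first part, fix the parameters equal to $0$ or $1$. Let each other parameter range between two consecutive grid points that enclose it. Throughout this box, $Pr(y,\mathbf e)$ and $Pr(\overline y,\mathbf e)$ remain positive. Both are affine in each parameter, so their ratio is monotone in each parameter. Hence one corner of the box gives the query at most its original value, and another gives it at least that value.

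Walk from the first corner to the second, changing one parameter at a time. By Theorem 3.3 of Chan and Darwiche (2002), stated in Section 1, each step moves the log-odds of the query by at most $h$. Some corner on the walk therefore has error at most $h/2$.

For the second part, take $2k$ independent variables with parameter $\theta$, and let $N$ count the true ones. The queries are
$$Pr(N=2k\mid N\in\{0,2k\}),\qquad Pr(N=k\mid N\in\{0,k\}).$$
If a new parameter is $0$ or $1$, the first query has infinite error. Otherwise, let $d_i$ be the change in the log-odds of the $i$th parameter, so that $|d_i|\ge h$. The log-odds of the two queries change by
$$E_1=\sum_id_i,\qquad E_2=\ln\mathbb E_J\exp\Big(\sum_{i\in J}d_i\Big),$$
where $J$ is a uniformly random set of $k$ indices. If $|E_1|>kh$, we are done.

Otherwise, the mean $\bar d=E_1/(2k)$ has $|\bar d|\le h/2$. The average of $|d_i-d_j|$ over pairs $i\ne j$ is at least the average of $|d_i-\bar d|$, which is at least $h/2$. Generate $J$ by choosing a uniformly random perfect matching of the indices, and then one member of each pair by a fair coin. Jensen's inequality, applied to the logarithm and then to the convex function $\ln\cosh$, gives
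$$E_2-\frac{E_1}2=\ln\mathbb E\prod_{\text{pairs }\{i,j\}}\cosh\frac{d_i-d_j}2\ \ge\ k\ln\cosh\frac h4 .$$
Hence $\max(|E_1|,|E_2|)\ge\frac23k\ln\cosh(h/4)$. $\square$
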